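# A localization transition at $n^{1/3}$ snapshots for the community modes of sparse time-evolving graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks over how many snapshots a leading community eigenvector of a dynamical graph stays spread out. We consider the two-class dynamical stochastic block model with $n$ nodes, fixed average degree and $T$ snapshots, anywhere above the detectability threshold. We assume that $n^{\delta}\le T\le n^{1/2-\delta}$ and that $T$ satisfies an explicit non-resonance condition. We prove that the leading informative eigenpairs of the weighted non-backtracking matrix are governed by a one-dimensional Schrödinger operator with white-noise potential, acting on the time axis, whose coefficients we compute. The same holds for the dynamical Bethe-Hessian at the couplings where the community mode becomes unstable. For $T\ll n^{1/3}$ the eigenvectors are sine waves in time. For $T\asymp n^{1/3}$ their profile is random. For $T\gg n^{1/3}$ each one concentrates around a uniformly random instant, and its correlation with the full label history vanishes.

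## 1 Introduction

In a sparse graph, communities can be read from a few eigenvectors of the non-backtracking matrix [3] or of the Bethe-Hessian [4]. When the graph is observed at $T$ successive times, both matrices can be built on a larger graph, in which each node is linked to its own past and future copies. Ghasemian et al. [2] derived in this way a detectability threshold for the dynamical stochastic block model, and proposed to cluster with one non-backtracking eigenvector.

Dall'Amico, Couillet and Tremblay [1] introduced the dynamical Bethe-Hessian and described, by non-rigorous arguments, the isolated eigenvalues of the associated non-backtracking matrix. These form an *informative family* and an *uninformative family*, whose members may be interleaved. In their picture, the first informative eigenvector is enough to reconstruct the classes at all times.

The rigorous theory at bounded degree is now well developed for a single graph. It covers the non-backtracking matrix [5] and its weighted version [6], as well as the negative eigenvalues and the eigenvectors of the Bethe-Hessian [7, 8, 9]. Sharp thresholds are also known for some multilayer models [10]. We know of no such description of the dynamical matrices when $T$ grows polynomially with $n$.

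The predictions of [1, 2] let $n\to\infty$ first, whereas their experiments include $(n,T)=(500,25)$ and $(512,40)$. We therefore ask: **how long can the record be before the first informative eigenvector stops covering it?** The threshold gives no hint of a limitation, since it only improves with $T$. There is one nonetheless. Specifically, for two symmetric classes and non-resonant horizons $n^\delta\le T\le n^{1/2-\delta}$:

1. We couple the graph with a white-noise Schrödinger operator that determines the leading informative eigenvalues and the time profiles of their eigenvectors (Theorem 1). The result holds at every fixed degree and every fixed distance above the threshold.
2. We deduce a transition at $T\asymp(n/\Sigma^2)^{1/3}$, with $\Sigma$ in closed form, and identify the limiting profile before, at and after the transition (Corollary 1).

Localization on a layer of a temporal network was observed numerically in [11], for centralities of heterogeneous layers, and a block Jacobi model with constant blocks is studied in [12]. That weak disorder turns a band edge into a white-noise operator is classical [14, 15]. The closest work in mechanism appears to be the recent preprint [13], on a localization transition at the upper spectral edge of band random graphs, and we claim no priority for this mechanism. The difficulties here are that degrees are bounded, that the signal is itself a random process, and that the informative eigenvalues are not extreme: they may lie in the middle of the uninformative family.

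**Notations.** We write $\kappa_r=(1+r)/(1-r)$, and $K_r$ for the $T\times T$ matrix with entries $r^{|s-t|}$. The restriction of $v\in\mathbb C^{nT}$ to time $t$ is $v_t\in\mathbb C^n$. Norms are Euclidean, $L^2$ or operator norms. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. All parameters except $T$ are fixed.

## 2 Model and setting

### 2.1 The dynamical stochastic block model

Fix $c>0$ and $\lambda,\eta\in(0,1)$. Each *individual* $i\le n$ has a copy $i_t$ at each time $t\le T$, with label $\sigma_{i_t}\in\{\pm1\}$. Initial labels are independent and uniform. At each step, a label is kept with probability $\eta$ and redrawn uniformly otherwise. Given the labels, each *spatial* edge $e=\{i_t,j_t\}$ is present ($A_e=1$) independently, with probability
$$p_e=\frac cn\,(1+\lambda\sigma_{i_t}\sigma_{j_t}).$$
The graph $\mathcal G$ consists of these edges and of all *temporal* edges $\{i_t,i_{t+1}\}$. This is the model of [1] without degree correction. For long records, the detectability condition of [1, 2] reads $c\lambda^2\kappa_{\eta^2}>1$.

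### 2.2 The two matrices and the edge of the informative family

To edge weights $\omega$ one associates
$$(B_\omega)_{(uv),(u'v')}=\mathbf 1_{v=u'}\mathbf 1_{u\ne v'}\,\omega_{u'v'},\qquad (H_\omega)_{uu}=1+\sum_{e\ni u}\frac{\omega_e^2}{1-\omega_e^2},\qquad (H_\omega)_{uv}=-\frac{\omega_{uv}}{1-\omega_{uv}^2}.$$
With weight $\xi>0$ on the spatial edges of $\mathcal G$ and $h>0$ on the temporal ones, these are the non-backtracking matrix $B_{\xi,h}$ and the dynamical Bethe-Hessian $H_{\xi,h}$ of [1]. For $|x|>\max(\xi,h)$, the map $g\mapsto v$ with $v_u=\sum_{u'}\omega_{uu'}g_{uu'}$ is a bijection from $\ker(B_{\xi,h}-x)$ onto $\ker H_{\xi/x,h/x}$ [1, 22]. We call $v$ a *node vector* of the eigenvalue $x$.

The position predicted in [1] for the first informative eigenvalue, as $T\to\infty$, is the solution $\mu>\eta h$ of $c\lambda\xi\,\kappa_{\eta h/\mu}=\mu$. Set
$$a=\xi/\mu,\qquad b=h/\mu,\qquad \rho=\eta b,\qquad \kappa=\kappa_\rho=\frac1{c\lambda a},\qquad \tau=ca^2\kappa_{b^2}.$$

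**Assumption 1.** $a<1$, $b<1$ and $\tau<1$.

This places $\mu$ outside the bulk. Above the threshold it holds for $h=\eta$ and every $\xi\in[\lambda_d,\lambda]$, where $\lambda_d=(c\kappa_{\eta^2})^{-1/2}$. Indeed $\mu>1$ in that case, so $a<\lambda$, $b<\eta$ and $\tau<c\lambda a\kappa=1$. The choice $\xi=\lambda$ of [2] and the long-record choice $\xi=\lambda_d$ of [1] are thus both covered.

**Assumption 2.** For some fixed $\delta\in(0,1/4)$ we have $n^\delta\le T\le n^{1/2-\delta}$. Moreover $ca\neq\kappa_b$, and $J=K_b^{-1}-ca$ has no eigenvalue in $(-\delta/T,\delta/T)$.

The second part is the *non-resonance* condition. It keeps uninformative eigenvalues from falling unusually close to $\mu$. It is automatic for large $T$ if $ca>\kappa_b$. If $ca<\kappa_b$ and $\delta$ is small, it holds for at least one of any two consecutive large values of $T$ (Appendix D), so it costs at most one snapshot.

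## 3 Main results

### 3.1 The effective Schrödinger operator

Define
$$\beta=\frac{2b^2(1-\eta^2)}{(1+\rho)^2(1-b^2)},\qquad \vartheta=\sqrt{\frac{1-\tau}{1+\beta}},\qquad \Sigma^2=2\Big(\frac{1-\rho^2}{\rho}\Big)^2\left[\frac\beta\kappa+\frac{ca^2(1+\beta)^2}{1-\tau}\right].\tag{1}$$
The first term in the bracket comes from the randomness of the label changes, and the second from that of the edges.

Let $W$ be a standard Brownian motion and let $\mathcal I=[1-\frac1{1-\rho},\,T+\frac1{1-\rho}]$. Consider
$$\mathcal A=-\frac{d^2}{dt^2}+\frac{\Sigma}{\sqrt n}\,W'(t)$$
on $\mathcal I$ with Dirichlet conditions. It is the operator of the form $\mathcal Q(f)=\int f'^2-2\Sigma n^{-1/2}\int Wff'$ on $H^1_0(\mathcal I)$. It has simple eigenvalues $\Lambda_1<\Lambda_2<\cdots$ and an orthonormal basis of eigenfunctions $\psi_j$ [16]. Finally, put
$$L=\min(T,n^{1/3}),\qquad C_B=\frac{\rho\kappa}{1+2\rho-\rho^2},\qquad C_H=\frac{\rho\,\vartheta^2}{1-\rho^2}.$$

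**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $j_0$. There are $\epsilon>0$ and a coupling of $(\sigma,\mathcal G)$ with $W$ such that, w.h.p., the following holds for all $j\le j_0$.*

*(i) The eigenvalues $x$ of $B_{\xi,h}$ with $|\mu/x-1|\le T^{-1-\delta}$ are real. The $j$-th largest of them, $x_j$, has a one-dimensional eigenspace, and*
$$x_j/\mu=1-C_B\Lambda_j+O(n^{-\epsilon}L^{-2}).$$

*(ii) Among the eigenvalues of $H_{a,b}$ above $-T^{-1-\delta}$, the $j$-th smallest is*
$$E_j=C_H\Lambda_j+O(n^{-\epsilon}L^{-2}).$$

*(iii) Let $v$ be a real unit node vector of $x_j$, or a real unit eigenvector of $H_{a,b}$ for $E_j$. Up to a global sign,*
$$\sum_{t=1}^T\Big(\frac{\langle v_t,\sigma_t\rangle}{\sqrt n}-\vartheta\,\psi_j(t)\Big)^2+\sum_{t=1}^T\big(\|v_t\|-|\psi_j(t)|\big)^2\le n^{-\epsilon}.$$

*(iv) If $x$ is an eigenvalue of $B_{\xi,h}$ with $|\mu/x|\le1-T^{-1-\delta}$, then its unit node vectors satisfy $n^{-1}\sum_t|\langle v_t,\sigma_t\rangle|^2\le n^{-\epsilon}$.*

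By (iii) and (iv), $x_1$ is the largest real eigenvalue whose node vector is correlated with the labels. It is the eigenvalue attached to "mode 2" in [1].

### 3.2 The localization transition

The natural unit of time for $\mathcal A$ is
$$\ell=(n/\Sigma^2)^{1/3}.$$
Over $t$ snapshots, bending a profile costs $t^{-2}$, while the noise averages to $\Sigma(nt)^{-1/2}$. The two balance at $t=\ell$.

For a unit vector $v$, let $\mathrm{corr}(v)=(nT)^{-1/2}\sum_t|\langle v_t,\sigma_t\rangle|$. This is the cosine between $v$ and the label history, with the best sign chosen at each time.

**Corollary 1.** *Let Assumptions 1 and 2 hold, fix $j$, and let $v$ be as in Theorem 1(iii).*

*(i) If $T/\ell\to0$, then in probability*
$$\sum_t\Big(\|v_t\|-\sqrt{2/T}\,\big|\sin(\pi jt/T)\big|\Big)^2\to0,\qquad \mathrm{corr}(v)\to\frac{2\sqrt2}{\pi}\,\vartheta .$$

*(ii) If $T/\ell\to\theta\in(0,\infty)$, then $y\mapsto\sqrt T\,\|v_{\lceil yT\rceil}\|$ converges in law in $L^2[0,1]$ to $|\psi^\theta_j|$. Here $\psi_j^\theta$ is the $j$-th Dirichlet eigenfunction of $-d^2/dy^2+\theta^{3/2}W'$ on $[0,1]$. Moreover $\mathrm{corr}(v)\to\vartheta\int_0^1|\psi_j^\theta|$ in law.*

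*(iii) If $T/\ell\to\infty$, set $\ell_*=\ell\,(\tfrac38\log(T/\ell))^{-1/3}$. There is a random time $t_j$ such that, in probability,*
$$\sum_t\Big(\|v_t\|-\frac{1}{\sqrt{2\ell_*}\,\cosh((t-t_j)/\ell_*)}\Big)^2\to0,\qquad \mathrm{corr}(v)\to0 .$$
*The variables $t_1/T,t_2/T,\dots$ converge in law to independent uniform variables on $[0,1]$.*

## 4 Consequences for spectral clustering

**The transition scale is small.** For $(\xi,h)=(\lambda,\eta)$, the constants in (1) depend only on $\eta$ and $\alpha=\sqrt{c\lambda^2}$. The following values are evaluations of (1), not simulations.

| $\eta$ | $\alpha$ | $\vartheta$ | $\Sigma^2$ | $\ell$ at $n=10^4$ | $\ell$ at $n=10^6$ |
|---|---|---|---|---|---|
| 0.7 | 1 | 0.71 | 17.2 | 8 | 39 |
| 0.9 | 0.5 | 0.62 | 0.78 | 23 | 109 |

**A peak in an eigenvector need not signal an event.** The model is stationary. Yet in regime (iii) the first informative eigenvector has one sharp peak in time, which could be mistaken for a period of unusually strong community structure.

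**Shorter windows restore the signal.** In regimes (i) and (ii), the limiting profile vanishes at only finitely many points. By Theorem 1(iii), the cosine between $v_t$ and $\pm\sigma_t$ is then $\vartheta+o(1)$ at all but $o(T)$ times. Cutting a long record into non-resonant windows of length about $n^{1/4}$ therefore gives this cosine at almost all times.

## 5 Concluding remarks

For the leading community modes, the limits $n\to\infty$ and $T\to\infty$ cannot be taken independently. Under Assumptions 1 and 2, a single delocalized mode exists as long as $T\ll n^{1/3}$. Past this scale, fluctuations of size $n^{-1/2}$ between snapshots decide where the mode lives.

The result has three limitations.

- It controls eigenvectors in $\ell^2$. It does not decide whether their small tails remain informative after taking signs or normalizing rows, and so does not show that Algorithm 1 of [1] fails.
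- It covers the Bethe-Hessian at the critical couplings $(a,b)$. We expect the same exponent for the negative eigenvalues of $H_{\lambda_d,\eta}$, but have not proved it.
- Degree correction, resonant horizons and $T\ge n^{1/2}$ are not treated.

# Supplementary material

Appendix A bounds moments of centered walks. Appendix B reduces the eigenvalue problem to a $T\times T$ matrix. Appendix C computes its noise, Appendix D compares it with $\mathcal A$, and Appendix E concludes. The use of tangles and of centered non-backtracking walks follows [5, 18, 19]. The low-rank reduction is in the spirit of [20], and the comparison of quadratic forms through partial sums comes from [21].

We write $Y\prec y$, or $Y=O_\prec(y)$, if for every $\varepsilon>0$ we have $\|Y\|\le n^\varepsilon y$ w.h.p., simultaneously for all indices and arguments. The constants $C$ and $\epsilon>0$ may change from line to line. A quantity is *negligible* if it is smaller than every power of $1/n$. We set $k_0=\lceil\log^2n\rceil$.

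## A Moments of centered non-backtracking walks

Let $\mathcal K$ be the graph of all possible spatial edges and all temporal edges. Give weight $w_e=a(A_e-p_e)$ to the former and $w_e=b$ to the latter. For a walk, or a tuple of walks, $\gamma$, let $w(\gamma)$ be the product of the weights of all steps, and let
$$d(\gamma)=\#\{\text{individuals visited}\}-\#\{\text{distinct spatial edges used}\}.$$
A non-backtracking walk is *simple* if it never returns to an individual it has left. Contracting the temporal edges turns a non-backtracking walk into a non-backtracking walk of a multigraph on the individuals. A non-simple walk creates a cycle there, so every tuple of non-simple walks has $d\le0$.

By Assumption 1, we may fix $c'>c$ and $R>1$ with $Ra<1$, $Rb<1$ and $c'(Ra)^2\kappa_{(Rb)^2}<1$. Put $R_1=\sqrt R$.

Call the labels *balanced* if $\sum_{e\ni u}p_e\le c'$ at every vertex $u$, the sum being over spatial edges. This fails with probability at most $e^{-n/C}$. The walk sums below are deterministically $n^{O(k_0)}$, so unbalanced labels contribute negligibly to their moments. We write $\mathbb E_\sigma$ for the expectation given balanced labels.

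Let $r_0=\lceil\sqrt{\log n}\,\rceil$. A *tangle* is a connected graph with at most $r_0$ edges and cycle rank at least $2$. Let $\Omega$ be the event that $\mathcal G$ contains no tangle. Temporal edges form a forest, so a tangle has a spanning tree containing all its temporal edges, and at least two further edges, which are spatial. Growing this tree edge by edge gives
$$\mathbb P_\sigma(\Omega^c)\le nT(Cr_0)^{r_0+5}n^{-2}=o(1).$$

**Lemma 1.** *Fix integers $q\ge1$ and $0\le d\le q$. Let $\mathcal S$ be a set of $q$-tuples of non-backtracking walks in $\mathcal K$ with $d(\gamma)\le d$. Suppose the walks have prescribed lengths, each at most $k_0$ and with sum $k$, and prescribed starting times within $\log^3n$ of each other. Then, uniformly,*
$$\sum_{\gamma\in\mathcal S}\big|\mathbb E_\sigma[\mathbf 1_\Omega\,w(\gamma)]\big|\le n^{d+o(1)}R_1^{-k}.$$
*If all walks are simple, the same bound holds without $\mathbf 1_\Omega$.*

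*Proof.* **Step 1: one tuple.** Let $\Gamma$ be the union of the walks, and let $m_e$ be the number of traversals of $e$. Call $e$ *marked* if $m_e\ge2$, and let $S$ be the set of spatial edges with $m_e=1$. Define
$$\pi_e=\begin{cases}(Ra)^2p_e&\text{marked, spatial}\\ (Rb)^2&\text{marked, temporal}\end{cases}\qquad\qquad \pi_e=\begin{cases}p_e&\text{unmarked, spatial}\\ 1&\text{unmarked, temporal,}\end{cases}$$
and let $\pi(\cdot)$ be the product of these weights over a subgraph.

Split the expectation according to the set $O$ of marked spatial edges that are absent from $\mathcal G$, and put $\nu=\sum_{e\in O}m_e$. After multiplication by $R^{m_e}$, an edge of $O$ contributes at most $(Rap_e)^{m_e}\le\pi_ep_e^{m_e/2}$. A present marked edge, or any temporal edge, contributes at most $\pi_e$.

For $e\in S$ we use $\mathbb E[(A_e-p_e)\phi]=p_e(1-p_e)\mathbb E[\nabla_e\phi]$, where $\nabla_e\phi=\phi|_{A_e=1}-\phi|_{A_e=0}$. With $\nabla_S=\prod_{e\in S}\nabla_e$, this gives
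$$R^k\big|\mathbb E_\sigma[\mathbf 1_\Omega w(\gamma)]\big|\le\sum_O\pi(\Gamma)\,(2c/n)^{\nu/2}\,2^{|S|}\,\mathbb P_\sigma(\nabla_S\mathbf 1_\Omega\ne0).\tag{2}$$
The probability is over the edges outside $\Gamma$, the marked edges being fixed according to $O$. If $\nabla_S\mathbf 1_\Omega\neq0$, then:

- (a) the temporal edges together with $\Gamma\setminus(S\cup O)$ contain no tangle;
- (b) every edge of $S$ lies in a minimal tangle of $\Gamma\cup\mathcal G$.

**Step 2: edges used once force cycles.** Under (b), choose successively $\lceil|S|/r_0\rceil$ minimal tangles, each containing an edge of $S$ not covered by the previous ones. Let $\Theta$ be their union.

Each new tangle raises the number of edges minus the number of vertices of the union by at least one. This is clear if it is disjoint from the previous ones. Otherwise, every new vertex meets at least two new edges, because a minimal tangle has no leaf, and some new edge meets an old vertex.

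Form $\Gamma'$ from $\Gamma\cup\Theta$ by adding, for each individual, all temporal edges between its first and last vertex. Let $\chi_0\le q$ be the number of components of $\Gamma'$, and $\chi$ its cycle rank. Then $\chi_0-\chi$ is the number of individuals minus the number of spatial edges in $\Gamma'$. Since every component of $\Theta$ meets $\Gamma$,
$$\chi_0-\chi\le d,\qquad |S|\le r_0\chi,\qquad |E(\Theta)|\le r_0\chi .$$
Each added temporal run lowers $|V|-|E|$ by one, so there are at most $q+\chi$ such runs. Also, $\Gamma'$ has at most $Q=\log^6n$ vertices.

By a union bound, the product $\pi(\Gamma)\mathbb P_\sigma(\cdots)$ in (2) is at most the sum of $\pi(\Gamma')$ over the possible $\Gamma'$.

**Step 3: summing over marked graphs $\Gamma'$.** Choose a spanning forest of $\Gamma'$ containing all its temporal edges. Cut it at the following vertices:

- the endpoints of the walks, and the vertices whose degree in $\Gamma$ is not $2$;
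- the vertices of $\Theta$;
- the ends of the edges of $S$, of the added runs, and of the $\chi$ edges outside the forest.

Every leaf of $\Gamma$ is the endpoint of a walk, so $\Gamma$ has $O(q+\chi)$ vertices of degree other than $2$. There are therefore at most $Cr_0(1+\chi)$ pieces. Since the walks do not backtrack, $m_e$ is constant along each piece. A piece is thus a marked path, an unmarked temporal run, or a single unmarked spatial edge.

From a given vertex, the total $\pi$-weight of pieces of these three kinds is at most, respectively,
$$\frac{\kappa_{(Rb)^2}}{1-c'(Ra)^2\kappa_{(Rb)^2}},\qquad 2Q,\qquad c'.$$
The first bound holds because a path alternates monotone temporal runs, possibly empty, with spatial edges.

Root each component at the start of a walk, which leaves at most $qn$ choices per component. Attach the pieces one at a time, with at most $Q$ choices of attachment point for each. Each edge outside the forest is spatial and contributes at most $CQ^2/n$. Given $(\chi_0,\chi)$, we obtain
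$$\sum\pi(\Gamma')\le n^{\chi_0-\chi}\,Q^{Cr_0(1+\chi)}.\tag{3}$$

**Step 4: counting the walks in a marked graph.** Specify the positions, oriented edges and types of the $|S|+\nu$ steps on $S\cup O$. The remaining steps lie in a graph without tangle, by (a).

In such a graph, at most two non-backtracking walks have given endpoints and a given length at most $r_0/3$. Indeed, the union of three of them has at most one cycle, and there a walk is determined by its endpoints, its length and its direction around the cycle.

Cutting the remaining steps into stretches of length at most $r_0/3$ shows that there are at most $Q^{C(1+|S|+\nu+k/r_0)}$ pairs $(\gamma,O)$ with given $\Gamma'$, $|S|$ and $\nu$.

**Step 5: conclusion.** The sum over $\nu$ of $(2c/n)^{\nu/2}Q^{C\nu}$ is bounded. The factors depending on $|S|\le r_0\chi$ are absorbed in (3). Moreover $Q^{Cr_0}=n^{o(1)}$, and $Q^{Ck/r_0}\le R_1^k$ for large $n$. Summing over $\chi_0\le q$ and $\chi\ge\max(0,\chi_0-d)$ proves the first claim.

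Without $\mathbf 1_\Omega$, only tuples with $S=\emptyset$ contribute, and $R^k|\mathbb E_\sigma w(\gamma)|\le\pi(\Gamma)$. We take $\Theta=\emptyset$. A self-avoiding path in $\Gamma'$ is determined by its endpoints and by the set of edges outside the forest that it uses. Step 4 is thus replaced by the bound $(Q^22^\chi)^q$. ∎

## B Reduction to a $T\times T$ matrix

Let $U=[U_0,U_1]$ be the $nT\times2T$ matrix whose columns are $n^{-1/2}\mathbf 1_t$ and $n^{-1/2}\sigma_t$, each supported on snapshot $t$. Let $\Xi=\mathrm{diag}(ca\,I_T,\ \kappa^{-1}I_T)$. The entry of $U\Xi U^\top$ on a spatial pair $e$ is $ap_e$. Superscripts $0,1$ denote the corresponding blocks of $2T\times2T$ matrices.

Let $Y_k$ be the symmetric matrix whose $(u,v)$ entry is the sum of $w(\gamma)$ over the non-backtracking walks of length $k$ from $u$ to $v$. Split it as $Y_k^{\rm s}+Y_k^{\rm ns}$ according to whether the walk is simple. For $k\le k_0$ and columns $u,u'$ of $U$,
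$$\|Y_k\|\prec R_1^{-k},\qquad |\langle u,Y_k^{\rm ns}u'\rangle|\prec n^{-1}R_1^{-k},\qquad \|Y_k^{\rm ns}u\|\prec n^{-1/2}R_1^{-k}.\tag{4}$$
For the first bound, apply Lemma 1 with $d=1$ to $\operatorname{tr}Y_k^q$, summing over the $Tn^{o(1)}$ choices of starting times. For the other two, apply it with $d=0$ to the $q$-th powers. In each case, conclude by Markov's inequality with $q$ even and large.

Let $X(z)$ be the matrix $U^\top\sum_{k\le k_0}z^kY_k^{\rm s}U$ minus its expectation. Only purely temporal walks contribute to that expectation, which is $\mathrm{diag}(K_{zb},K_{z\rho})$ up to a negligible error for $|z|\le R_2:=\sqrt{R_1}$.

For each fixed $q$, the coefficient of $z^k$ in an entry of $X(z)$ has $L^q$ norm at most
$$n^{-1/2+o(1)}R_1^{-k}.\tag{5}$$
Indeed, purely temporal walks give $b^k$ times an average of $n$ independent, bounded, centered variables. For the other walks, a $q$-tuple has non-zero expectation only if each walk shares a spatial edge with another, so Lemma 1 applies with $d=q/2$. The blocks of $X(z)$ have bandwidth $k_0$, hence $X(z)\prec n^{-1/2}$.

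**Proposition 1.** *Write $H(z)=H_{za,zb}$. W.h.p., $G(z)=(H(z)+zU\Xi U^\top)^{-1}$ exists for all $|z|\le R_2$. It satisfies $G(z)\prec1$ and*
$$G(z)=\sum_{k\le k_0}z^kY_k+O_\prec(n^{-1}),\qquad U^\top G(z)U=\mathrm{diag}(K_{zb},K_{z\rho})+X(z)+O_\prec(n^{-1}).\tag{6}$$

*Proof.* As formal power series, $H_{zw}\sum_kz^kY_k=I$. To check this standard identity, fix the final vertex. Let $g_u$ and $g_{uv}$ be the generating functions of the walks starting at $u$ and of those starting with the step $uv$. Then $g_{uv}=zw_{uv}(g_v-g_{vu})$, so
$$g_{uv}=\frac{zw_{uv}g_v-z^2w_{uv}^2g_u}{1-z^2w_{uv}^2}.$$
Summing over $v$ gives the identity.

The $j$-th Taylor coefficient of $H_{zw}$ has norm at most $CnR^{-j}$. By (4), the matrix $H_{zw}\sum_{k\le k_0}z^kY_k-I$ is therefore negligible.

The matrix $H_{zw}-H(z)-zU\Xi U^\top$ has entries $O(1/n)$ on the spatial edges of $\mathcal G$, $O(n^{-3})$ on the other spatial pairs, and $O((1+\deg u)/n)$ on the diagonal. Its other entries vanish. All degrees are at most $\log n$ w.h.p., so its norm is $O_\prec(1/n)$. A Neumann series gives the first formula of (6). The second follows from (4), since $U^\top Y_k^{\rm ns}U$ also has blocks of bandwidth $k_0$. ∎

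We now add a real spectral parameter $E$, and work in the *window* $|z-1|,|E|\le2T^{-1-\delta}$. Note that
$$T^{1+\delta}n^{-1/2}\le n^{-\delta/2}.\tag{7}$$
Define
$$G=(H(z)-E+zU\Xi U^\top)^{-1},\qquad M=U^\top GU,\qquad F=M^{-1}-z\Xi .$$
By Proposition 1, these matrices exist and differ by $O_\prec(T^{-1-\delta})$ from their values at $(z,E)=(1,0)$.

The equation $(H(z)-E)v=0$ is equivalent to $v=zGU\Xi U^\top v$. Hence $v\mapsto U^\top v$ is a bijection from $\ker(H(z)-E)$ onto $\ker F$, with inverse $m\mapsto GUM^{-1}m$.

In the window, $F^{00}=J+O_\prec(T^{-1-\delta})$ and $F^{01}\prec T^{-1-\delta}$. Assumption 2 gives $\|(F^{00})^{-1}\|\le2T/\delta$, and so $(F^{00})^{-1}F^{01}\prec T^{-\delta}$. We can thus eliminate the uninformative block by setting
$$\mathcal F(z,E)=\frac{1-z^2\rho^2}{z\rho}\Big(F^{11}-F^{10}(F^{00})^{-1}F^{01}\Big),\qquad v[f]=GUM^{-1}\begin{pmatrix}-(F^{00})^{-1}F^{01}f\\ f\end{pmatrix}.$$
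Then $f\mapsto v[f]$ is a bijection from $\ker\mathcal F(z,E)$ onto $\ker(H(z)-E)$, and $U_1^\top v[f]=f$ for every $f$.

Let $\Delta$ be the $T\times T$ tridiagonal matrix with entries $(-1,2,-1)$, let $\Pi=e_1e_1^\top+e_Te_T^\top$, and put $\|\nabla f\|^2=\langle f,\Delta f\rangle$. Direct multiplication gives
$$\frac{1-r^2}{r}K_r^{-1}=\Delta-r\Pi+\frac{(1-r)^2}{r},\qquad\text{whence}\qquad \|K_\rho^{-1}f-f/\kappa\|\le C\|\nabla f\|.\tag{8}$$

## C The noise and the shape of the eigenvectors

Write $X=X(1)$ and $Y^{\rm s}=\sum_{k\le k_0}Y_k^{\rm s}$. We realize the model as part of a stationary model on all $t\in\mathbb Z$, driven by independent *innovations*: the redraw indicators, the fresh labels, and one uniform variable per spatial edge. The second claim of Lemma 1, and the bound (5), hold for this model with the same proof.

### C.1 Short-range dependence

An entry in row $t$ of a block of $X$ depends only on the snapshots in $[t-k_0,t+k_0]$. Resampling all innovations before time $t-2k_0$ leaves it unchanged, except with probability at most $n\eta^{k_0}$. By (5) and Hölder's inequality, it differs negligibly, in every $L^q$, from its conditional expectation given the innovations in $[t-2k_0,t+k_0]$.

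Up to negligible errors, the rows of $X$ are thus centered and $3k_0$-dependent. In particular, for deterministic vectors $f,g$,
$$\mathbb E\langle g,X^{01}f\rangle^2\le n^{-1+o(1)}\|g\|^2\|f\|_\infty^2.\tag{9}$$

### C.2 The potential

Consider one stationary label trajectory $(\sigma_t)$, and set
$$\zeta_t=\sum_sb^{|s-t|}\sigma_s,\qquad P_t=\sum_{j\ge0}b^j\sigma_t\sigma_{t-j}.$$
The products $\sigma_t\sigma_{t-1}$ are independent with mean $\eta$, and $P_t=1+b\,\sigma_t\sigma_{t-1}P_{t-1}$. It follows that
$$\mathbb EP_t=\frac1{1-\rho},\qquad \mathbb EP_t^2=\frac{\kappa}{1-b^2},\qquad \mathrm{Cov}(P_0,P_t)=\tfrac12\beta\kappa^2\rho^{|t|}.$$
Since $\sigma_t\zeta_t+1$ is the sum of two independent copies of $P_t$,
$$\mathbb E\zeta_t^2=\kappa^2(1+\beta).\tag{10}$$

**Lemma 2.** *Let $V_t=-\frac{1-\rho^2}{\rho\kappa^2}\sum_sX^{11}_{ts}$ for $1\le t\le T$. There is a coupling with $W$ such that, w.h.p.,*
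$$\sup_{y\in\mathcal I}\Big|\sum_{t\le y}V_t-\frac{\Sigma}{\sqrt n}W(y)\Big|\le n^{1/7-1/2}.$$

*Proof.* Passing to the stationary model changes $O(k_0)$ terms, each $O_\prec(n^{-1/2})$. In that model we compute $n\sum_t\mathrm{Cov}(D_0,D_t)$, where $D_t=\sum_sX^{11}_{ts}$. The contributions of purely temporal walks and of the other simple walks are uncorrelated, because the latter are centered given the labels.

*Purely temporal walks.* Up to a negligible error, they give the average over individuals of $\sigma_t\zeta_t-\kappa$. The partial sums of $\sigma_t\zeta_t$ and of $2P_t-1$ differ by a bounded amount. The contribution is therefore $4\sum_t\mathrm{Cov}(P_0,P_t)=2\beta\kappa^3$.

*Walks with $j\ge1$ spatial edges.* Two simple walks are correlated only if they use the same spatial edges. They then agree, up to reversal, between their first and last spatial edge. By stationarity, we may fix the time of the first spatial edge in place of the starting time.

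Summing over the initial and final temporal runs produces a factor $\zeta^2$ at each end. Each spatial edge gives $a^2p_e(1-p_e)$. Each of the $j-1$ intermediate runs gives $\kappa_{b^2}$ after summation.

In the expansion of $\prod_e(1+\lambda\sigma\sigma)$, every non-constant term is odd in the trajectory of some individual, while $\zeta^2$ is even. These terms have mean zero. The $j+1$ individuals can be chosen in $n^{j+1}(1+O(j^2/n))$ ways. The contribution is thus
$$2(\mathbb E\zeta^2)^2\sum_{j\ge1}(ca^2)^j\kappa_{b^2}^{\,j-1}=\frac{2ca^2\kappa^4(1+\beta)^2}{1-\tau},$$
up to $n^{-1+o(1)}$. All these series converge geometrically, so the truncation at length $k_0$ is negligible. Comparing with (1), we find $n\sum_t\mathrm{Cov}(V_0,V_t)=\Sigma^2+O(n^{-1+o(1)})$.

*Coupling.* By C.1, we may treat $(\sqrt nV_t)$ as a stationary, centered, $3k_0$-dependent sequence with $L^q$ norms $n^{o(1)}$. Splitting into residue classes and using Rosenthal's inequality, a sum of any $N$ of its terms has $L^q$ norm at most $n^{o(1)}\sqrt N$.

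Cut time into blocks of length $N=\lfloor n^{1/4}\rfloor$, separated by gaps of length $3k_0$. There are at most $n^{1/4}$ blocks. In every partial sum, the gaps and the incomplete block contribute $O_\prec(n^{1/8})$. The block sums are independent, with variance $N\Sigma^2+O(n^{o(1)})$.

Sakhanenko's theorem [24] states that, for $q>2$, independent centered variables $S_i$ can be coupled with independent Gaussians $S_i'$ of the same means and variances so that
$$\mathbb E\max_m\Big|\sum_{i\le m}(S_i-S_i')\Big|^q\le C_q\sum_i\mathbb E|S_i|^q .$$
With $q=100$, the error for the block sums is $O_\prec(n^{1/8+1/400})$. The Gaussian sum up to time $y$ is a value of $\Sigma W$ at a time within $n^{1/4+o(1)}$ of $y$, which costs another $O_\prec(n^{1/8})$. Finally, $1/8+1/400<1/7$. ∎

### C.3 From a profile to a vector

**Lemma 3.** *Uniformly over real $(z,E)$ in the window and over $f\in\mathbb R^T$, w.h.p.,*
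$$\Big(\sum_t\big(\|v[f]_t\|-|f_t|/\vartheta\big)^2\Big)^{1/2}\le n^{-\epsilon}\|f\|+O_\prec(\|\nabla f\|).$$

*Proof.* Write $\approx$ for equality up to an error of the stated size. By the bounds of Appendix B and by (8),
$$v[f]\approx G(1)U_1K_\rho^{-1}f\approx\kappa^{-1}Y^{\rm s}U_1f .$$
Here we used $\|Y_k^{\rm ns}U_1\|\prec\sqrt{T/n}$, which follows from (4).

Slice $t$ of $Y^{\rm s}U_1f$ involves only the $f_s$ with $|s-t|\le k_0$, and the columns of $Y^{\rm s}U_1$ have norm $O_\prec(1)$. Replacing these $f_s$ by $f_t$ therefore costs $O_\prec(\|\nabla f\|)$ in total. Hence
$$v[f]\approx\big(f_tZ_t/(\kappa\sqrt n)\big)_{t\le T},\qquad Z=Y^{\rm s}\sigma .$$
We have $\|Z_t\|\prec\sqrt n$ for all $t$. The times within $k_0$ of the boundary satisfy $\sum f_t^2\le Ck_0^2\|\nabla f\|^2$, so they can be ignored. It remains to show that $\|Z_t\|^2/n=\kappa^2/\vartheta^2+O(n^{-1/5})$ at all other times.

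Two simple walks from the same vertex with the same spatial edges differ only in their last temporal run. The computation of Lemma 2, with (10), gives
$$\frac1n\,\mathbb E\|Z_t\|^2=\mathbb E\zeta^2\sum_{j\ge0}\tau^j+O(n^{-1+o(1)})=\frac{\kappa^2}{\vartheta^2}+O(n^{-1+o(1)}).$$

The variance of $\|Z_t\|^2$ is a sum of covariances between two pairs of walks, each pair having a common start. Pairs that visit disjoint sets of individuals are independent. For the other quadruples $d\le1$, so by Lemma 1 their joint moments sum to at most $n^{1+o(1)}$.

The absolute expectations of single pairs also sum to at most $n^{1+o(1)}$. By exchangeability of the individuals, overlapping pairs account for a fraction $O(k_0^2/n)$ of the square of this sum. Thus $\mathrm{Var}(\|Z_t\|^2/n)\le n^{-1+o(1)}$. Chebyshev's inequality and a union bound over $T\le n^{1/2}$ times conclude. ∎

## D Comparison with the Schrödinger operator

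### D.1 The uninformative family

By [23], the eigenvalues of $K_b^{-1}$ are $(1+b^2-2b\cos\phi)/(1-b^2)$, where $\phi\in(0,\pi)$ solves
$$(T+1)\phi+2\arg(1-be^{-i\phi})\in\pi\mathbb Z .\tag{11}$$
They lie in $(1/\kappa_b,\kappa_b)$. Also $ca=1/(\lambda\kappa)>1/\kappa_b$.

If $ca>\kappa_b$, then $\|J^{-1}\|\le C$. If $ca<\kappa_b$, then $ca$ corresponds to an angle $\phi_*\in(0,\pi)$. Resonance forces the left side of (11) at $\phi_*$ to be within $O(\delta)$ of $\pi\mathbb Z$. For small $\delta$, this cannot happen for both $T$ and $T+1$.

The solutions of (11) have spacings of order $1/T$. In both cases, Assumption 2 therefore gives
$$\operatorname{tr}|J|^{-1}\le CT\log T.\tag{12}$$

### D.2 The quadratic form

Let $\mathcal N(f)=\|\nabla f\|^2+L^{-2}\|f\|^2$, so that $\|f\|\,\|\nabla f\|\le L\,\mathcal N(f)$.

**Lemma 4.** *W.h.p., the matrix $\mathcal F_*=\mathcal F(1,0)$ satisfies, for all $f\in\mathbb R^T$,*
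$$\Big|\langle f,\mathcal F_*f\rangle-\langle f,(\Delta-\rho\Pi)f\rangle-\sum_tV_tf_t^2\Big|\le n^{-\epsilon}\mathcal N(f).\tag{13}$$

*Proof.* Inverting (6) gives
$$F^{11}=K_\rho^{-1}-\kappa^{-1}-K_\rho^{-1}X^{11}K_\rho^{-1}+O_\prec(n^{-1}),\qquad F^{01}=-K_b^{-1}X^{01}K_\rho^{-1}+O_\prec(n^{-1}).$$
By (8), the deterministic part of $F^{11}$ produces $\Delta-\rho\Pi$.

Replacing $K_\rho^{-1}f$ by $f/\kappa$ in the noise term costs $O_\prec(n^{-1/2}L)\,\mathcal N(f)$. Furthermore,
$$\langle f,X^{11}f\rangle-\sum_{t,s}X^{11}_{ts}f_t^2=-\tfrac12\sum_{t,s}X_{ts}^{11}(f_t-f_s)^2\prec n^{-1/2}\|\nabla f\|^2 .$$
The remainder in $F^{11}$ costs $O_\prec(n^{-1}L^2)\,\mathcal N(f)$. All these errors are admissible, since $L\le n^{1/3}$.

It remains to bound the coupling to the uninformative block. We have $|J|^{-1/2}F^{00}|J|^{-1/2}=\operatorname{sign}(J)+o(1)$, so
$$\big|\langle f,F^{10}(F^{00})^{-1}F^{01}f\rangle\big|\le2\,\big\||J|^{-1/2}F^{01}\Delta^{-1/2}\big\|^2\,\|\nabla f\|^2 .$$
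The remainder in $F^{01}$ contributes $O_\prec(T^{3/2}/n)$ to this norm.

For the main term, compute the Hilbert–Schmidt norm in the eigenbases of $J$ and $\Delta$. The eigenvectors of $\Delta$ have entries at most $\sqrt{2/T}$, and $K_\rho^{-1}$ is bounded on $\ell^\infty$. By (9), (12) and $\operatorname{tr}\Delta^{-1}\le CT^2$,
$$\mathbb E\big\||J|^{-1/2}K_b^{-1}X^{01}K_\rho^{-1}\Delta^{-1/2}\big\|_{\rm HS}^2\le\frac{n^{o(1)}}{nT}\operatorname{tr}|J|^{-1}\operatorname{tr}\Delta^{-1}\le n^{o(1)}\frac{T^2}{n}\le n^{-2\delta+o(1)}.$$
Markov's inequality concludes. ∎

### D.3 Eigenvalues and eigenfunctions

We use the following theorem of Dumaz and Labbé [17, Theorems 1 and 2]. Let $(\lambda_j,\varphi_j)$ be the Dirichlet eigenpairs of $-d^2/dy^2+W'$ on $[0,\theta]$, and let $y_j$ maximize $|\varphi_j|$. There is $a_\theta\sim(\frac38\log\theta)^{2/3}$ such that, as $\theta\to\infty$:

- the pairs $(4\sqrt{a_\theta}(\lambda_j+a_\theta),\,y_j/\theta)$ converge in law to a Poisson process of intensity $e^xdx\,dy$ on $\mathbb R\times[0,1]$;
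- $\sqrt2\,a_\theta^{-1/4}|\varphi_j(y_j+y/\sqrt{a_\theta})|\to1/\cosh y$ locally uniformly, in probability.

Set $\theta=|\mathcal I|/\ell$. By Brownian scaling, $\ell^2\mathcal A$ is equivalent in law to this operator. Likewise, $|\mathcal I|^2\mathcal A$ is equivalent in law to $-d^2/dy^2+\theta^{3/2}W'$ on $[0,1]$. The eigenvalues of the latter are simple. Its eigenpairs are continuous in $\theta\in[0,\infty)$, with values in $\mathbb R\times H^1_0$, because the noise is an infinitesimally form-bounded perturbation.

Considering subsequences along which $\theta$ converges in $[0,\infty]$, we deduce that w.h.p.
$$\Lambda_{j+1}-\Lambda_j\ge L^{-2}/\log n\qquad(j\le j_0).\tag{14}$$

**Lemma 5.** *W.h.p., $|\Lambda_j|\le CL^{-2}\log n$ for $j\le j_0+1$, and the following holds for every real symmetric $\mathcal F_*$ satisfying (13), with a smaller $\epsilon$. Its $j$-th smallest eigenvalue is $\Lambda_j+O(n^{-\epsilon}L^{-2})$ for $j\le j_0+1$. For $j\le j_0$, the corresponding unit eigenvector $f$ satisfies $\|\nabla f\|\le n^{-\epsilon}$ and, up to sign, $\sum_t(f_t-\psi_j(t))^2\le n^{-\epsilon}$.*

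*Proof.* For $f\in H_0^1(\mathcal I)$, write $f^\circ=(f(1),\dots,f(T))$ and $\mathcal N(f)=\|f'\|^2+L^{-2}\|f\|^2$.

Split $\mathcal I$ into intervals of length between $L$ and $2L$. Since $L^3\le n$, w.h.p. the oscillation of $n^{-1/2}W$ on each of them is at most $C\sqrt{\log n}/L$. On each interval, integrate by parts and use $\sup f^2\le L^{-1}\|f\|^2+2\|f\|\|f'\|$. Summing gives
$$\big|\mathcal Q(f)-\|f'\|^2\big|\le\tfrac12\|f'\|^2+CL^{-2}(\log n)\|f\|^2.\tag{15}$$
The bound on $|\Lambda_j|$ follows by the min–max principle.

The choice of $\mathcal I$ ensures that $\langle f^\circ,(\Delta-\rho\Pi)f^\circ\rangle\le\|f'\|^2$. Equality holds when $f$ is piecewise linear with breakpoints $1,\dots,T$. Also,
$$\sum_tV_tf(t)^2=-2\int\Big(\sum_{t\le y}V_t\Big)f(y)f'(y)\,dy .$$
By Lemma 2 and $n^{1/7-1/2}L\le n^{-1/42}$, we obtain
$$\langle f^\circ,\mathcal F_*f^\circ\rangle\le\mathcal Q(f)+n^{-\epsilon}\mathcal N(f),\tag{16}$$
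and $\langle f^\circ,\mathcal F_*f^\circ\rangle\ge\mathcal Q(f)-n^{-\epsilon}\mathcal N(f)$ when $f$ is piecewise linear. The same integration by parts shows that
$$\big|\|f^\circ\|^2-\|f\|^2\big|\le C\|f\|\,\|f'\|.\tag{17}$$

On the span of $\psi_1,\dots,\psi_{j_0+1}$, (15) gives $\mathcal N(f)\le CL^{-2}(\log n)\|f\|^2$. Then (16), (17) and the min–max principle bound the eigenvalues of $\mathcal F_*$ from above, as claimed.

This upper bound, the reverse of (16), and (15) give the same estimate of $\mathcal N$ on the span of the piecewise linear interpolants $f^{(1)},\dots,f^{(j_0+1)}$ of the first eigenvectors of $\mathcal F_*$. The bound on $\|\nabla f\|$ follows. Using this span as a trial space for $\mathcal Q$ gives the lower bound on the eigenvalues.

The $f^{(j)}$ are orthonormal up to $n^{-\epsilon}$, and $\mathcal Q(f^{(j)})\le\Lambda_j+n^{-\epsilon}L^{-2}$. Suppose that $f^{(i)}$ is within $n^{-\epsilon}$ of $\pm\psi_i$ for all $i<j$. Then the components of $f^{(j)}$ along these $\psi_i$ are $O(n^{-\epsilon})$. By the energy bound and (14), its squared mass on the $\psi_i$ with $i>j$ is $O(n^{-\epsilon}\log^2n)$. Induction on $j$, and (17), finish the proof. ∎

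## E Proofs of the main results

**Proof of Theorem 1.** Put $z=\mu/x$, so that $H_{\xi/x,h/x}=H(z)$. By (6) and (8),
$$\mathcal F(z,0)=\Delta-z\rho\Pi+g(z)+\mathcal R(z),\qquad g(z)=\frac{(1-z\rho)^2}{z\rho}-\frac{1-z^2\rho^2}{\rho\kappa}.$$
Here $\mathcal R$ is analytic in the window, and $\mathcal R\prec n^{-1/2}+T/n\le2n^{-1/2}$. One computes $g(1)=0$ and $g'(1)=-1/C_B$. Cauchy's estimate and (7) give
$$\partial_z\mathcal F(z,0)=-C_B^{-1}-\rho\Pi+O(n^{-\epsilon})\qquad\text{for }|z-1|\le T^{-1-\delta}.\tag{18}$$

*Part (i).* For real $z$, the matrix $\mathcal F(z,0)$ is real symmetric. Integrating (18) vertically shows that $\operatorname{Im}f^*\mathcal F(z,0)f\ne0$ whenever $f\neq0$ and $z\notin\mathbb R$. The eigenvalues in (i) are therefore real.

Let $\mathcal F_y=\mathcal F(1+C_By,0)$ for real $y$. By (18), $\mathcal F_y$ is strictly decreasing in $y$. The range $|y|\le L^{-2}\log^2n$ lies in the domain of (18). In that range $\mathcal F_y+y$ satisfies (13), by Lemma 4 and $\langle f,\Pi f\rangle\le\|\nabla f\|^2$.

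By Lemma 5, the $j$-th eigenvalue of $\mathcal F_y$ equals $\Lambda_j-y+O(n^{-\epsilon}L^{-2})$ in that range. It therefore vanishes at a unique point
$$y_j=\Lambda_j+O(n^{-\epsilon}L^{-2}).$$
By (14), these points are distinct and the kernels are one-dimensional. By monotonicity, they are the first $j_0$ points in the domain of (18) at which $\mathcal F_y$ is singular. Since $x_j=\mu/(1+C_By_j)$, part (i) follows.

*Part (ii).* We have $\partial_EF=-M^{-1}U^\top G^2UM^{-1}$. Differentiating the Schur complement gives
$$\partial_E\langle f,\mathcal F(1,E)f\rangle=-\frac{1-\rho^2}{\rho}\,\|v[f]\|^2 .$$
This is negative for $f\ne0$, because $U_1^\top v[f]=f$. By Lemma 3, it equals
$$-C_H^{-1}\|f\|^2+O(n^{-\epsilon})\|f\|^2+O_\prec(\|f\|\,\|\nabla f\|).$$
Thus $\mathcal F_y=\mathcal F(1,C_Hy)$ is strictly decreasing, and $\mathcal F_y+y$ satisfies (13) for $|y|\le L^{-2}\log^2n$. The argument of part (i) applies.

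*Part (iii).* In both cases $v=\pm v[f]/\|v[f]\|$, where $f$ is the $j$-th unit eigenvector of $\mathcal F_{y_j}+y_j$. Lemmas 3 and 5 give $\|v[f]\|=1/\vartheta+O(n^{-\epsilon})$, and they bound the second sum. The first sum is bounded using Lemma 5 and $U_1^\top v[f]=f$.

*Part (iv).* Here $|z|\le1-T^{-1-\delta}$, and $v=zG(z)U\Xi U^\top v$ by Proposition 1. By (6), the vector $f=U_1^\top v$ satisfies
$$f=z\kappa^{-1}K_{z\rho}f+O_\prec(n^{-1/2}).$$
Since $\|K_{z\rho}\|\le\kappa$, we get $\|f\|\prec T^{1+\delta}n^{-1/2}$, and (7) concludes. ∎

**Proof of Corollary 1.** By Theorem 1(iii), we may replace $\|v_t\|$ by $|\psi_j(t)|$, and $\mathrm{corr}(v)$ by $\vartheta\,T^{-1/2}\sum_t|\psi_j(t)|$. Parts (i) and (ii) then follow from the scaling and the continuity in $\theta$ recorded in Appendix D.3. At $\theta=0$, the eigenfunctions are $\sqrt2\sin(\pi jy)$.

In case (iii), the theorem of Dumaz and Labbé gives the law of the centers. It also gives the stated profile on $|t-t_j|\le C\ell_*$, for each fixed $C$. Both profiles have total squared mass $1+o(1)$, so the convergence extends to all times. Finally $\ell_*=o(T)$, and the Cauchy–Schwarz inequality gives $\mathrm{corr}(v)\le T^{-1/2}\sum_t\|v_t\|\to0$. ∎
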